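\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Optimal Sample Complexity for a Benign Optimization Landscape in Quadratic Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
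\maketitle

\begin{abstract}
We study the recovery of a vector $\bz\in\C^n$ from $m$ quadratic measurements with Hermitian Gaussian matrices. Thaker, Dasarathy and Nedi\'c showed that the $\ell_2$-loss of this problem has the strict saddle property and no spurious local minima when $m>Cn$, for an unspecified constant $C$. We obtain these conclusions at the identifiability threshold. If $m\ge(2+\epsilon)n$ and the $\ell_2$-loss is multiplied by an explicit radial weight with no tuning parameter, then with high probability its only critical points are the multiples $e^{\mathsf i\theta}\bz$ and one strict saddle at the origin. The constant $2$ is optimal, because $\bz$ is not identifiable for $m\le 2n-2$. For the unweighted loss we show that $m\ge12n$ suffices, whereas the sharp restricted isometry criterion requires more than $27n$ measurements. Both results are proved for $m$ proportional to $n$, with strict saddle parameters that do not depend on the dimension.
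\end{abstract}

\section{Introduction}
Systems of quadratic equations model phase retrieval, state estimation in power networks, and reconstruction from unlabeled distances. Their common form is the \emph{quadratic feasibility problem}. One is given Hermitian matrices $A_1,\dots,A_m$ and the measurements $y_i=\langle A_i\bz,\bz\rangle$ of an unknown $\bz\in\C^n$, and the task is to
\begin{equation}\tag{P1}\label{P1}
\text{find }\bx\in\C^n\quad\text{with}\quad\langle A_i\bx,\bx\rangle=y_i,\qquad i=1,\dots,m.
\end{equation}

The problem is NP-hard in general, but random instances can be solved by local search. For Gaussian matrices, Thaker, Dasarathy and Nedi\'c \cite{TDN} showed that the $\ell_2$-loss has a benign landscape once $m>Cn$: its local minima are global and its saddle points are strict. Their argument needs the measurements to be nearly isometric, so $C$ has to be large. Identifiability is much cheaper. Up to phase, $\bz$ has $2n-1$ real parameters, and $2n$ generic measurements determine almost every signal \cite{HRWX}.

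This paper shows that a benign landscape is available with asymptotically no more measurements than identifiability requires. It is enough to multiply the $\ell_2$-loss by a simple function of $\|\bx\|$. In this regime the measurement map is far from an isometry, so we use a different method. One approximate critical point forces a whole ellipsoid of them, and we show that the expected volume of such points is too small to contain this ellipsoid. The same method gives a small explicit constant for the unweighted loss.

Section~\ref{sec:main} presents the results and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:map} collects the properties of the quadratic mapping that replace isometry. Section~\ref{sec:landscape} contains the formal theorems and the steps of their proof. Complete proofs are in the appendices.

\section{Main Results}\label{sec:main}
\subsection{Notation}
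We regard $\C^n$ as a real Euclidean space of dimension $N=2n$, with inner product $\re\bu^*\bv$. Gradients and Hessians are taken in this sense. For a unit vector $\bu$, the complex orthogonal complement $\bu^\perp$ has real dimension $D=N-2$, and $P_\bu$ is the projection onto it. As in \cite{TDN},
\[
[[\bu,\bv]]=\bu\bv^*+\bv\bu^*,\qquad d(\bx,\bz)=\|\bx\bx^*-\bz\bz^*\|_F .
\]
The $A_i$ are independent standard Gaussian elements of the space of Hermitian matrices with inner product $\langle X,Y\rangle=\tr XY$. Thus diagonal entries are $\mathcal N(0,1)$, and entries above the diagonal have independent $\mathcal N(0,1/2)$ real and imaginary parts. This is the ensemble used in the proofs of \cite{TDN}. We put
\[
\A(X)=(\langle A_i,X\rangle)_{i=1}^m,\qquad \by=\A(\bz\bz^*),\qquad \alpha=m/N,\qquad\kappa=\sqrt\alpha .
\]
The signal $\bz\neq0$ is fixed. Both losses below are homogeneous under a joint rescaling of $\bx$ and $\bz$, so we take $\|\bz\|=1$.

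Throughout, $\epsilon>0$ and $K<\infty$ are arbitrary fixed numbers and
\begin{equation}\label{eq:range}
(2+\epsilon)n\le m\le Kn .
\end{equation}
Positive constants $c,C$ may depend on $\epsilon$, $K$ and other fixed parameters, but never on $n$, $m$ or $\bz$. \emph{With high probability} (w.h.p.) means with probability at least $1-Ce^{-cn}$.

\subsection{Main Results}
The formulation studied in \cite{TDN} is
\begin{equation}\tag{P2}\label{P2}
\min_{\bx\in\C^n}f(\bx),\qquad f(\bx)=\frac1m\sum_{i=1}^m\big|\langle A_i\bx,\bx\rangle-y_i\big|^2 .
\end{equation}
We introduce the weighted version
\begin{equation}\tag{P3}\label{P3}
\min_{\|\bx\|^2<R}F(\bx),\qquad F(\bx)=\frac{f(\bx)}{(R-\|\bx\|^2)^3},\qquad R=\frac{\|\by\|}{\sqrt{2n}} .
\end{equation}
The weight is computed from the data, and knowledge of $\|\bz\|$ is not needed. Our main result describes all critical points of $F$.

\medskip\noindent\textbf{Theorem \ref{thm:weighted}} (sketch). \emph{With $(2+\epsilon)n$ measurements, w.h.p.\ the critical points of $F$ are exactly the global minima $e^{\mathsf i\theta}\bz$ and the origin. The function $F$ has the strict saddle property, with parameters independent of $n$.}\medskip

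The constant $2$ cannot be lowered. Suppose that $m\le2n-2$. The matrices $[[\bz,\Delta]]$ form a space of dimension $2n-1$, so the derivative of $\bx\mapsto\A(\bx\bx^*)$ at $\bz$ is almost surely onto. The solutions of \eqref{P1} near $\bz$ then form a manifold of dimension $2n-m\ge2$, which is larger than the circle $\{e^{\mathsf i\theta}\bz\}$.

Our second result concerns the original loss.

\medskip\noindent\textbf{Theorem \ref{thm:plain}} (sketch). \emph{With $12n$ measurements, w.h.p.\ every local minimum of $f$ has the form $e^{\mathsf i\theta}\bz$. The function $f$ has the strict saddle property, with parameters independent of $n$.}\medskip

We do not claim that $12$ is the sharp constant for \eqref{P2}. The upper bound in \eqref{eq:range} keeps the parameters in a compact set. It costs nothing in sample complexity, since surplus measurements can be discarded.

\section{Related work}\label{sec:related}
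Wang and Xu \cite{WX} proved that $4n-4$ generic Hermitian matrices determine every signal up to phase. For almost every signal, $2n$ suffice \cite{HRWX}. These results say nothing about optimization. Huang, Gupta and Dokmani\'c \cite{HGD} analyzed gradient descent from a spectral initialization with $m\ge Cn$ Gaussian matrices.

Landscape results go back to \cite{SQW} for phase retrieval and to \cite{BNS,GJZ} for matrix sensing, of which \eqref{P2} is the rank-one case. Zhang, Sojoudi and Lavaei \cite{ZSL} found the sharp restricted isometry criterion in the real rank-one case: the ratio of the upper to the lower isometry constant of $\|\A(\cdot)\|^2$ must be below $3$. McRae \cite{McRae} requires upper isometry only on the tangent space $\{[[\bz,\Delta]]\}$, with a ratio below about $1.42$, and covers the complex case. On this tangent space alone, the ratio is asymptotically $(\kappa+1)^2/(\kappa-1)^2$ \cite{BY}. Hence neither criterion can hold unless $\kappa\ge2+\sqrt3-o(1)$, which means $m>27n$ for large $n$. Both of our theorems apply well below this range.

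Less is known about landscapes at small $m/n$. Romanov and Gavish \cite{RG} reported nearly optimal phase transitions for matrix recovery by message passing. Fyodorov \cite{Fyo} studied the global minimum for real quadratic measurements by the replica method. For that model, Kamali and Urbani \cite{KU} estimated from dynamical mean field theory that gradient descent on the unweighted loss needs about $2.28$ measurements per real unknown. This suggests that the loss must be changed to reach one measurement per unknown. We are not aware of an earlier landscape theorem for \eqref{P1} at that threshold.

Our method draws on the study of random landscapes by the Kac--Rice formula; see \cite{FMM,MSa,MBB} for applications to inference. Huang and Sellke \cite{HS} showed, for spherical spin glasses, that first moment bounds can exclude \emph{approximate} critical points. Proposition~\ref{prop:exclude} is a statement of that type, which we prove by a direct volume comparison. The description of the Hessian as a Wishart matrix plus a Wigner matrix was used for random equations by Montanari and Subag \cite{MS}. Correcting a loss by a function of the norm is in the spirit of the TAP free energy \cite{FMM}. The weight in \eqref{P3}, and the inequalities showing that it works down to $m/n=2$, are the new ingredients.

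\section{Properties of the quadratic mapping}\label{sec:map}
Write $\bx=\sqrt q\,\bu$ with $q\ge0$ and $\|\bu\|=1$, and set
\[
h=d(\bu,\bz)\in[0,\sqrt2],\qquad d=d(\bx,\bz),\qquad \br=\A(\bx\bx^*)-\by,\qquad\rho=\|\br\|/\sqrt N .
\]
Since $h^2=2-2|\bu^*\bz|^2$, we have
\begin{equation}\label{eq:d}
d^2=(1-q)^2+qh^2\ \ge\ (1+q^2)h^2/2 .
\end{equation}
In particular $qh\le\min(\sqrt q,\sqrt2)\,d$. Let $L=\sqrt{K/2}+2$. The first lemma gives stability bounds with explicit constants.

\begin{lemma}\label{lem:gordon}
Fix $\eta>0$ and $Q<\infty$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $|R-\kappa|\le\eta$, and $\kappa-\sqrt2-\eta\le\|\A(\bu\bu^*)\|/\sqrt N\le L$ for all unit $\bu$.
\item[(b)] $\|\A(T)\|\ge(\kappa-1-\eta)\sqrt N\|T\|_F$ for all $T=[[\bz,\Delta]]$, $\Delta\in\C^n$.
\item[(c)] $\rho\ge\kappa d-qh-\eta$ for all $q\le Q$ and all unit $\bu$.
\end{enumerate}
\end{lemma}

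Next we describe the second derivatives. For a unit $\bu\in\C^n$, a vector $\bw\in\R^m$ and $a\ge0$, define
\[
S_\bw=\frac1{\sqrt N}\sum_{i=1}^m w_iA_i,\qquad G_\bu\Delta=\frac{\A([[\bu,\Delta]])}{\sqrt{2N}}\quad(\Delta\in\bu^\perp),
\]
and the real symmetric operator
\[
M_a(\bu,\bw)=a\,G_\bu^\top G_\bu+P_\bu S_\bw P_\bu\quad\text{on }\bu^\perp .
\]
Let $\nu_{\alpha,a}$ be the free convolution of the semicircle law of variance $1/2$ and the Marchenko--Pastur law with $R$-transform $\alpha a/(1-at)$. It has compact support, and for large $t$ its transform $g(t)=\int(s+t)^{-1}\nu_{\alpha,a}(\mathrm ds)$ satisfies
\begin{equation}\label{eq:MP}
t=\frac1g+\frac g2-\frac{\alpha a}{1+ag}.
\end{equation}
This measure describes the bulk spectrum at all points simultaneously.

\begin{lemma}\label{lem:spectrum}
Fix $\alpha_0>1$, $a\ge0$, $\delta>0$ and a bounded Lipschitz function $\varphi$. If $|\alpha-\alpha_0|$ is at most a sufficiently small constant, then w.h.p.
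\[
\sup_{\|\bu\|=\|\bw\|=1}\left|\frac1D\tr\varphi\big(M_a(\bu,\bw)\big)-\int\varphi\,\mathrm d\nu_{\alpha_0,a}\right|\le\delta .
\]
\end{lemma}

Both lemmas follow from standard tools and are proved in Appendix~A.

\section{Non-convex loss reformulation and the Optimization Landscape}\label{sec:landscape}
We use the strict saddle property of \cite{GJZ,TDN} in the following form, which also excludes spurious local minima when it holds for every small $\gamma$.

\begin{definition}
A loss $\Phi$ is $(\beta,\zeta,\gamma)$-strict saddle if each $\bx$ in its domain satisfies $\|\nabla\Phi(\bx)\|\ge\beta$, or $\lambda_{\min}(\nabla^2\Phi(\bx))\le-\zeta$, or $d(\bx,\bz)\le\gamma$.
\end{definition}

\begin{theorem}\label{thm:weighted}
For all $\epsilon>0$ and $K<\infty$ there are $c,C>0$ with the following property. If $(2+\epsilon)n\le m\le Kn$ and $\bz\in\C^n$ is a fixed unit vector, then with probability at least $1-Ce^{-cn}$ we have $R>1$ and
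\begin{enumerate}
\item $\|\nabla F(\bx)\|\ge c\,\|\bx\|\,d(\bx,\bz)$ whenever $\|\bx\|^2<R$;
\item $\lambda_{\min}(\nabla^2F(\bx))\le-c$ whenever $\|\bx\|\le c$.
\end{enumerate}
Consequently the critical points of $F$ are $0$ and the vectors $e^{\mathsf i\theta}\bz$, only the latter are local minima, and $F$ is $(c^2\gamma,c,\gamma)$-strict saddle for every $\gamma>0$.
\end{theorem}

\begin{theorem}\label{thm:plain}
For every $K<\infty$ there are $c,C>0$ with the following property. If $12n\le m\le Kn$ and $\bz\in\C^n$ is a fixed unit vector, then with probability at least $1-Ce^{-cn}$ every $\bx\in\C^n$ satisfies
\[
\|\nabla f(\bx)\|\ge c\min\{d(\bx,\bz),1\}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(\bx))\le-c .
\]
Consequently every local minimum of $f$ has the form $e^{\mathsf i\theta}\bz$, and $f$ is $(c\gamma,c,\gamma)$-strict saddle for every $\gamma\in(0,1]$.
\end{theorem}

We now state the steps of the proof. For a pair $(q,\bu)$ with $\br\ne0$, put
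\[
\bw=\br/\|\br\|,\qquad S=S_\bw,\qquad\lambda=-\bu^*S\bu,\qquad\bp=P_\bu S\bu .
\]
Differentiation at $\bx=\sqrt q\,\bu$ gives
\begin{gather}
\nabla f=\frac{4\rho\sqrt q}{\alpha}(\bp-\lambda\bu),\qquad
\nabla F=\frac{4\rho\sqrt q}{\alpha(R-q)^3}\left[\bp+\Big(\frac{3\rho}{2(R-q)}-\lambda\Big)\bu\right],\label{eq:grad}\\
P_\bu\nabla^2f\,P_\bu=\frac{4\rho}\alpha M_{q/\rho}(\bu,\bw)\quad\text{on }\bu^\perp .\label{eq:hess}
\end{gather}
Thus $\bp$ is the tangential part of both gradients. The weight changes only the value of $\lambda$ at which the radial part vanishes.

We call $\pi(q,\bu)=(\kappa,q,h,\rho,\lambda)$ the profile of the pair. More generally, a \emph{profile} is any tuple $\pi=(\kappa,q,h,\rho,\lambda)$ with $\kappa>1$, $q\ge0$, $h\in[0,\sqrt2]$, $\rho>0$ and $d>0$, where $\alpha=\kappa^2$ and $d$ is given by \eqref{eq:d}. Let $\nu_\pi$ be $\nu_{\alpha,q/\rho}$ translated by $\lambda$. For $h>0$ define
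\begin{gather}
\bb=\Big(1-q-\frac{h^2}2,\ \frac{h^2}2,\ h\sqrt{1-h^2/2}\Big),\qquad\vartheta=\frac{\rho-b_1\lambda}{b_2},\label{eq:b}\\
\Sigma_0(\pi)=\log h^2+1+\alpha+\alpha\log\frac{\rho^2}{\alpha d^2}-\lambda^2-\vartheta^2,\qquad
\Sigma(\pi)=\Sigma_0(\pi)+2\int\log|s|\,\nu_\pi(\mathrm ds).\label{eq:Sigma}
\end{gather}
Note that $\|\bb\|=d$. For $h=0$ set $\Sigma(\pi)=-\infty$. For the unweighted loss we also need
\[
J(\pi)=2\Big(\Theta-\alpha'-\alpha'\log\frac\Theta{\alpha'}\Big),\qquad\Theta=\frac{\rho\vartheta}q,\qquad\alpha'=\alpha-\frac12 .
\]
This formula applies when $q,h>0$ and $\Theta>\alpha'$. Otherwise we set $J(\pi)=0$.

The quantity $\Sigma$ is the first moment exponent for tangential critical points with a given profile, and $J$ bounds from below the additional cost of a nonnegative Hessian.

\begin{prop}\label{prop:exclude}
Fix a profile $\pi_0=(\kappa_0,q_0,h_0,\rho_0,\lambda_0)$.
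\begin{enumerate}
\item[(a)] If $\Sigma(\pi_0)<0$, there is $\eta>0$ such that w.h.p.\ no pair $(q,\bu)$ satisfies $\|\pi(q,\bu)-\pi_0\|\le\eta$ and $\|\bp\|\le\eta$.
\item[(b)] Suppose that $\lambda_0=0$, and that $\nu_{\pi_0}((-\infty,0))>0$ or $\Sigma(\pi_0)<J(\pi_0)$. Then there is $\eta>0$ such that w.h.p.\ no pair satisfies the two conditions in (a) together with $\nabla^2f(\sqrt q\,\bu)\succeq-\eta I$.
\end{enumerate}
\end{prop}

The next two lemmas are deterministic. They show that the proposition applies to every profile allowed by Lemma~\ref{lem:gordon}(c) and the radial equation.

\begin{lemma}\label{lem:weighted}
If a profile satisfies $q<\kappa$, $\rho\ge\kappa d-qh$ and $\lambda=\frac{3\rho}{2(\kappa-q)}$, then $\Sigma(\pi)<0$.
\end{lemma}

\begin{lemma}\label{lem:plain}
If a profile satisfies $\alpha\ge6$, $\rho\ge\kappa d-qh$, $\lambda=0$ and $\supp\nu_\pi\subset[0,\infty)$, then $\Sigma(\pi)<J(\pi)$.
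\end{lemma}

Proposition~\ref{prop:exclude} is proved in Appendix~B and the lemmas in Appendix~C. Appendix~D deduces the theorems by compactness and a local analysis near $0$ and $\bz$. It also proves the following consequence.

\begin{corollary}\label{cor:gd}
Assume \eqref{eq:range} and fix $B>0$. There is a step size $s>0$, independent of $n$, such that w.h.p.\ the following holds. For Lebesgue almost every $\bx_0$ with $\|\bx_0\|^2<R$ and $F(\bx_0)<B$, the iterates $\bx_{k+1}=\bx_k-s\nabla F(\bx_k)$ satisfy $d(\bx_k,\bz)\to0$. The convergence is eventually linear, at a rate independent of $n$.
\end{corollary}

\begin{thebibliography}{99}
\bibitem{TDN} P. K. Thaker, G. Dasarathy, and A. Nedi\'c, ``On the sample complexity and optimization landscape for quadratic feasibility problems,'' arXiv:2002.01066, 2020.
\bibitem{HRWX} M. Huang, Y. Rong, Y. Wang, and Z. Xu, ``Almost everywhere generalized phase retrieval,'' arXiv:1909.08874, 2019.
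\bibitem{WX} Y. Wang and Z. Xu, ``Generalized phase retrieval: measurement number, matrix recovery and beyond,'' arXiv:1605.08034, 2016.
\bibitem{HGD} S. Huang, S. Gupta, and I. Dokmani\'c, ``Solving complex quadratic systems with full-rank random matrices,'' arXiv:1902.05612, 2019.
\bibitem{SQW} J. Sun, Q. Qu, and J. Wright, ``A geometric analysis of phase retrieval,'' \emph{Found. Comput. Math.}, vol. 18, 2018.
\bibitem{BNS} S. Bhojanapalli, B. Neyshabur, and N. Srebro, ``Global optimality of local search for low rank matrix recovery,'' in \emph{NeurIPS}, 2016.
\bibitem{GJZ} R. Ge, C. Jin, and Y. Zheng, ``No spurious local minima in nonconvex low rank problems: A unified geometric analysis,'' in \emph{ICML}, 2017.
\bibitem{ZSL} R. Y. Zhang, S. Sojoudi, and J. Lavaei, ``Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
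\bibitem{McRae} A. D. McRae, ``Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements,'' arXiv:2609.06146, 2026.
\bibitem{BY} Z. D. Bai and Y. Q. Yin, ``Limit of the smallest eigenvalue of a large dimensional sample covariance matrix,'' \emph{Ann. Probab.}, vol. 21, 1993.
\bibitem{RG} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' arXiv:1705.09958, 2017.
\bibitem{Fyo} Y. V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' arXiv:1805.06982, 2018.
\bibitem{KU} P. J. Kamali and P. Urbani, ``Stochastic gradient descent outperforms gradient descent in recovering a high-dimensional signal in a glassy energy landscape,'' arXiv:2309.04788, 2023.
\bibitem{FMM} Z. Fan, S. Mei, and A. Montanari, ``TAP free energy, spin glasses and variational inference,'' \emph{Ann. Probab.}, vol. 49, 2021.
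\bibitem{MSa} A. Montanari and B. Saeed, ``Topological trivialization in non-convex empirical risk minimization,'' arXiv:2602.14969, 2026.
\bibitem{MBB} A. Maillard, T. Bonnaire, and G. Biroli, ``Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval,'' arXiv:2602.17779, 2026.
\bibitem{HS} B. Huang and M. Sellke, ``Strong topological trivialization of multi-species spherical spin glasses,'' arXiv:2308.09677, 2023.
\bibitem{MS} A. Montanari and E. Subag, ``Solving systems of random equations via first and second-order optimization algorithms,'' arXiv:2306.13326, 2023.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{SB} J. W. Silverstein and Z. D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol. 54, 1995.
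\bibitem{Peche} S. P\'ech\'e, ``The largest eigenvalue of small rank perturbations of Hermitian random matrices,'' \emph{Probab. Theory Related Fields}, vol. 134, 2006.
\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, ``Gradient descent converges to minimizers,'' arXiv:1602.04915, 2016.
\end{thebibliography}

\section{Appendix A : High probability bounds}
\subsection{Proof of Lemma \ref{lem:gordon}}
We use Gordon's inequalities \cite{Gordon}. Let $\mathcal T$ be a compact set of Hermitian matrices of Frobenius norm $d$, and let $\omega(\mathcal T)=\mathbb E\max_{X\in\mathcal T}\langle A_1,X\rangle$. Then
\[
\mathbb E\min_{X\in\mathcal T}\|\A(X)\|\ge d\sqrt{m-1}-\omega(\mathcal T),\qquad
\mathbb E\max_{X\in\mathcal T}\|\A(X)\|\le d\sqrt m+\omega(\mathcal T).
\]
The minimum and maximum are $d$-Lipschitz in the Gaussian coordinates. For bounded $d$ they are therefore within $\eta\sqrt N/4$ of their means w.h.p.

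For unit vectors, $\|\bu\bu^*-\bu'\bu'^*\|_F^2=2-2|\bu^*\bu'|^2\le2\|\bu-\bu'\|^2$. By the Sudakov--Fernique inequality, the width of $\{\bu\bu^*:\bu\in\mathcal U\}$ is at most $\sqrt2$ times the Gaussian width of $\mathcal U$. For the whole sphere this is at most $\sqrt{2N}$. Together with the case $\mathcal T=\{\bz\bz^*\}$, this gives (a). The unit sphere of the tangent space has width at most $\sqrt N$, which gives (b).

For (c), fix $(q,h)$. Up to phase, the unit vectors with $d(\bu,\bz)=h$ are $\sqrt{1-h^2/2}\,\bz+h\bv/\sqrt2$ with $\bv\in\bz^\perp$ a unit vector. The corresponding matrices $q\bu\bu^*-\bz\bz^*$ have norm $d$ and width at most $qh\sqrt N$. This proves (c), with error $\eta/2$, on any fixed finite grid of values $(q,h)$. By (a) and the spectral decomposition,
\begin{equation}\label{eq:nuc}
\|\A(X)\|\le L\sqrt N\|X\|_*\quad\text{for all Hermitian }X,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. So $\rho$ is $C$-Lipschitz in $(q,\bu)$, and a fine enough grid gives (c). \hfill$\square$

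\medskip
We record some consequences of \eqref{eq:nuc}. We have $\|S_\bw\|\le L\|\bw\|$ and $\|G_\bu\|\le\sqrt2L$. The operator $M_a(\bu,\bw)$, extended by zero to $\C^n$, is $C$-Lipschitz in operator norm as a function of bounded $a$ and unit $\bu,\bw$. Where $q$ is bounded and $\rho$ is bounded below, the maps $(q,\bu)\mapsto\rho,\bw,S,\lambda,\bp$ have first and second derivatives bounded by $C$, with $S$ measured in operator norm. Finally, the derivatives of $f$ up to order three are bounded by $C$ on bounded sets.

\subsection{Proof of Lemma \ref{lem:spectrum}}
First fix $(\bu,\bw)$ and let $X=D^{-1}\tr\varphi(M_a(\bu,\bw))$. The matrix $G_\bu$ is a real $m\times D$ matrix with independent $\mathcal N(0,1/N)$ entries, and it depends only on the vectors $P_\bu A_i\bu$. It is therefore independent of $P_\bu S_\bw P_\bu$, whose spectral distribution tends to the semicircle law of variance $1/2$. By the Marchenko--Pastur theorem with an independent additive term \cite{SB}, the spectral distribution of $M_a(\bu,\bw)$ tends in probability to the law determined by \eqref{eq:MP}, as $n\to\infty$ and $\alpha\to\alpha_0$. Hence $X\to\int\varphi\,\mathrm d\nu_{\alpha_0,a}$ in probability. The law of $X$ does not depend on $(\bu,\bw)$.

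On the set $\{\|G_\bu\|\le\sqrt2L\}$, the Hoffman--Wielandt inequality shows that $X$ is $(C/N)$-Lipschitz in the standard Gaussian coordinates. Let $\widetilde X$ be an extension from this set with the same Lipschitz constant. Since $\widetilde X=X$ w.h.p., its median is within $\delta/4$ of the limit when $n$ is large and $|\alpha-\alpha_0|$ is small. By Gaussian concentration, $\widetilde X$ deviates from its median by more than $\delta/4$ with probability at most $2e^{-cN^2}$.

Take a union bound over a net of pairs $(\bu,\bw)$ with small constant mesh and size $e^{CN}$. On the event \eqref{eq:nuc}, $\widetilde X=X$ at all net points and $X$ is $C$-Lipschitz in $(\bu,\bw)$. This proves the lemma. \hfill$\square$

\section{Appendix B : Approximate critical points}
We prove Proposition~\ref{prop:exclude}. We will choose $\tau>0$, then a small $\delta>0$, and then $\eta\le\delta^2$ small enough for the applications of Lemma~\ref{lem:spectrum}. We may assume $|\kappa-\kappa_0|\le\eta$. The constant $C_1$ and those in $O(\cdot)$ may depend on $\pi_0$ and $\tau$, but not on $\delta$. We write $o(1)$ for deterministic error bounds that vanish as $n\to\infty$ and then $\delta\to0$.

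Let $\mu$ be the uniform probability measure on the unit sphere. For a large constant $C_1$, define
\begin{gather*}
U=\big\{\bu:\ \|\pi(q_0,\bu)-\pi_0\|\le C_1\delta,\ \ \|\bp(q_0,\bu)\|\le\delta+C_1\delta^2\big\},\\
I_\tau=\int\log\max(|s|,\tau)\,\nu_{\pi_0}(\mathrm ds).
\end{gather*}
The set $U$ is invariant under multiplication by phases.

\subsection{One approximate critical point forces a large volume}
Work on the events of Lemmas~\ref{lem:gordon} and~\ref{lem:spectrum}, and suppose that $(q_1,\bu_1)$ satisfies the conditions in (a). Replacing $q_1$ by $q_0$ changes the profile and $\bp$ by $O(\delta^2)$. For $\Delta\in\bu_1^\perp$ let
\[
\bu(\Delta)=\sqrt{1-\|\Delta\|^2}\,\bu_1+\Delta .
\]
We differentiate $\bp(q_0,\bu(\Delta))$ at $0$ in the direction $\Delta$, writing $G=G_{\bu_1}$. We have
\[
\dot\bw=\frac{\sqrt2q_0}\rho(I-\bw\bw^\top)G\Delta,\qquad \dot P_\bu=-[[\bu_1,\Delta]],
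\]
and $G^\top\bw'=\sqrt2P_{\bu_1}S_{\bw'}\bu_1$ for every $\bw'\in\R^m$. In particular $G^\top\bw=\sqrt2\bp$. It follows that
\[
\dot\bp=\big(M_{q_0/\rho}(\bu_1,\bw)+\lambda I\big)\Delta-\frac{2q_0}\rho\re(\bp^*\Delta)\,\bp-(\Delta^*\bp)\,\bu_1 .
\]
Set $H=M_{q_0/\rho_0}(\bu_1,\bw)+\lambda_0I$. The derivative bounds in Appendix~A give, for small $\Delta$,
\[
\bp(q_0,\bu(\Delta))=H\Delta+O(\delta^2+\|\Delta\|^2).
\]
Let $H_\tau=\max(|H|,\tau)$, defined spectrally, and $\mathcal E=\{\Delta\in\bu_1^\perp:\|H_\tau\Delta\|\le\delta\}$. On $\mathcal E$ we have $\|H\Delta\|\le\delta$ and $\|\Delta\|\le\delta/\tau$. Hence $\bu(\mathcal E)\subset U$ if $C_1$ is large enough.

If $\bu\sim\mu$, then $P_{\bu_1}\bu$ is uniform in the unit ball of $\bu_1^\perp$ and is independent of the phase of $\bu_1^*\bu$. Therefore
\begin{equation}\label{eq:lower}
\mu(U)\ge\frac{\delta^D}{\det H_\tau}\ge\delta^{N-2}\exp\{-N(I_\tau+o(1))\}.
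\end{equation}
The last step is Lemma~\ref{lem:spectrum} for $\varphi(s)=\log\max(|s+\lambda_0|,\tau)$, truncated outside a fixed interval containing the spectra. That lemma is uniform, so it applies although $\bu_1$ and $\bw$ depend on the matrices.

\subsection{The expected volume}
Suppose first that $h_0>0$. By the same fact about projections,
\begin{equation}\label{eq:f1}
\mu\{\bu:d(\bu,\bz)\le h_0+C_1\delta\}\le\exp\Big\{\frac N2\Big(\log\frac{h_0^2}2+o(1)\Big)\Big\}.
\end{equation}
Fix $\bu$ with $|h-h_0|\le C_1\delta$, and put $E=q_0\bu\bu^*-\bz\bz^*$. Up to phase, $\bz=\sqrt{1-h^2/2}\,\bu+h\bv/\sqrt2$ for a unit $\bv\in\bu^\perp$. With $\bb$ as in \eqref{eq:b},
\[
-E=b_1\bu\bu^*+b_2\bv\bv^*+b_3[[\bu,\bv]]/\sqrt2 .
\]
Write $A_i=r_iE/d^2+A_i^\circ$. Then $\br\sim\mathcal N(0,d^2I_m)$, and the $A_i^\circ$ are independent standard Gaussians on $E^\perp$, independent of $\br$. Moreover,
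\begin{equation}\label{eq:S}
S=\rho E/d^2+N^{-1/2}\textstyle\sum_iw_iA_i^\circ .
\end{equation}
Given $\br$, the sum in \eqref{eq:S} is a standard Gaussian on $E^\perp$. The event $\bu\in U$ has three consequences.

First, $|\rho-\rho_0|\le C_1\delta$. By the Chernoff bound for $\chi^2_m$, this has probability at most
\begin{equation}\label{eq:f2}
\exp\Big\{\frac N2\Big(\alpha_0+\alpha_0\log\frac{\rho_0^2}{\alpha_0d_0^2}-\frac{\rho_0^2}{d_0^2}+o(1)\Big)\Big\}.
\end{equation}

Second, consider $\sigma=-(\bu^*S\bu,\ \bv^*S\bv,\ \sqrt2\re\bv^*S\bu)$. It satisfies $\langle\sigma,\bb\rangle=\rho$, $\sigma_1=\lambda$ and $|\sigma_3|\le\sqrt2\|\bp\|$. So $\bu\in U$ forces $\sigma=(\lambda_0,\vartheta_0,0)+o(1)$. Given $\br$, the variable $N(\|\sigma\|^2-\rho^2/d^2)$ is $\chi_2^2$ by \eqref{eq:S}. The conditional probability is therefore at most
\begin{equation}\label{eq:f3}
\exp\Big\{\frac N2\Big(\frac{\rho_0^2}{d_0^2}-\lambda_0^2-\vartheta_0^2+o(1)\Big)\Big\}.
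\end{equation}

Third, the projection of $S\bu$ onto $\{\bu,\bv\}^\perp$ has norm at most $\delta+C_1\delta^2$. This projection has law $\mathcal N(0,I_{N-4}/(2N))$ and is independent of $(\br,\sigma)$. Multiplying its maximal density by the volume of the ball bounds the probability by
\begin{equation}\label{eq:f4}
\frac{N^{n-2}}{(n-2)!}(\delta+C_1\delta^2)^{N-4}=\delta^{N-4}\exp\Big\{\frac N2\big(1+\log2+o(1)\big)\Big\}.
\end{equation}

The product of \eqref{eq:f1} and \eqref{eq:f2}--\eqref{eq:f4} gives
\begin{equation}\label{eq:upper}
\mathbb E\mu(U)\le\delta^{N-4}\exp\Big\{\frac N2\big(\Sigma_0(\pi_0)+o(1)\big)\Big\}.
\end{equation}
By Markov's inequality, the lower bound \eqref{eq:lower} has probability at most
\[
\delta^{-2}\exp\Big\{\frac N2\big(\Sigma_0(\pi_0)+2I_\tau+o(1)\big)\Big\}.
\]
As $\tau\downarrow0$, $\Sigma_0(\pi_0)+2I_\tau$ decreases to $\Sigma(\pi_0)<0$. Choosing $\tau$ and then $\delta$ small proves (a) for $h_0>0$.

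If $h_0=0$, take $\tau=1$. The measure in \eqref{eq:f1} is at most $(C_1\delta)^D$. Using only this and \eqref{eq:f4}, Markov's inequality gives the bound $\delta^{-4}(C\delta)^N$ with $C$ independent of $\delta$. This is exponentially small for small $\delta$, and (a) follows.

\subsection{The second-order condition}
If $\nu_{\pi_0}((-\infty,0))>0$, Lemma~\ref{lem:spectrum} shows that w.h.p.\ every $M_{q_0/\rho_0}(\bu,\bw)$ has an eigenvalue below $-c$. Then (b) follows from \eqref{eq:hess}. If $\Sigma(\pi_0)<0$, it follows from (a). So assume $0\le\Sigma(\pi_0)<J(\pi_0)$. In particular $q_0,h_0>0$ and $\Theta>\alpha'$, where $\Theta$ and $\alpha'$ are evaluated at $\pi_0$.

Add two conditions to the definition of $U$:
\begin{itemize}
\item $M_{q_0/\rho_0}(\bu,\bw)\succeq-C_1\delta I$;
\item the real operator $P_\bu SP_\bu$ has at least $(1/2-2C_1\delta)D$ eigenvalues below $-C_1\delta$.
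\end{itemize}
If $(q_1,\bu_1)$ also satisfies the Hessian condition in (b), the first holds on $\bu(\mathcal E)$ by \eqref{eq:hess} and Lipschitz continuity. The second holds for all $\bu$ by Lemma~\ref{lem:spectrum} with $a=0$, because the semicircle density is below $1/2$. So \eqref{eq:lower} remains valid. It suffices to gain a factor $\exp\{-\frac N2(J(\pi_0)-o(1))\}$ in \eqref{eq:upper}.

Fix $\bu$ and condition on $(\br,S)$. This determines all conditions defining $U$ except the one on $M_{q_0/\rho_0}$; assume that they hold. Intersect the span of the eigenvectors in the second condition with $\{\bv,S\bv,\bp\}^\perp$. The resulting space $V\subset\bu^\perp$ has real dimension at least $(1/2-o(1))N$. For $\bv'\in\{\bv,\mathsf i\bv\}$ and $\Delta\in V$, test the first condition on $\bv'+\Delta$. Since $\Delta^*S\Delta+C_1\delta\|\Delta\|^2\le0$, we get
\[
\frac{q_0}{\rho_0}\|G_\bu(\bv'+\Delta)\|^2\ge-\bv^*S\bv-C_1\delta\ge\vartheta_0-o(1).
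\]
Also $\bw^\top G_\bu(\bv'+\Delta)=\sqrt2\re\bp^*\bv'=O(\delta)$. With $G'=(I-\bw\bw^\top)G_\bu$, we conclude that
\begin{equation}\label{eq:dist}
\operatorname{dist}(G'\bv,G'V)^2+\operatorname{dist}(G'(\mathsf i\bv),G'V)^2\ge2\Theta-o(1).
\end{equation}

Given $\br$, the map $G'$ depends only on the combinations $\sum_iw_i'A_i^\circ$ with $\bw'\perp\bw$, so it is independent of $S$. Furthermore, $[[\bu,\Delta]]\perp E$ whenever $\Delta\in\bu^\perp$ and $\re\bv^*\Delta=0$. Hence the images under $G'$ of $\bv$, $\mathsf i\bv$ and a real orthonormal basis of $V$ are independent centered isotropic Gaussian vectors in $\bw^\perp$. Their coordinates have variance $1/N$, except that the variance for $G'\bv$ may be smaller.

Thus $N$ times the left side of \eqref{eq:dist} is stochastically dominated by a $\chi^2$ variable with $2(m-1-\dim V)\le2N(\alpha'+o(1))$ degrees of freedom. The Chernoff bound gives the required factor. \hfill$\square$

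\section{Appendix C : The sign of the exponent}
\subsection{Supporting Lemmas}
For a profile $\pi$ and $t>0$, define
\[
\Lambda(t)=\alpha\log\Big(1+\frac{qt}\rho\Big)-\log t-\frac{t^2}4+\lambda t,\qquad
\psi(t)=t\Lambda'(t)=\frac{\alpha qt}{\rho+qt}-1-\frac{t^2}2+\lambda t .
\]
The function $\psi$ is strictly concave and $\psi(0)=-1$. When $\psi$ has a positive zero, $t_*$ denotes the smallest one.

\begin{lemma}\label{lem:logdet}
(a) If $\supp\nu_\pi\subset[0,\infty)$, then $t_*$ exists and $\int\log s\,\nu_\pi(\mathrm ds)=\Lambda(t_*)-1$.

(b) If $\psi$ takes a positive value, then $\Lambda''>0$ on $(0,t_*]$ and $\supp\nu_\pi\subset(0,\infty)$.
\end{lemma}
\begin{proof}
Let $t_0=-\min\supp\nu_\pi$ and $g(t)=\int(s+t)^{-1}\nu_\pi(\mathrm ds)$ for $t>t_0$. This function is positive and analytic, and it decreases to $0$. By \eqref{eq:MP} and analytic continuation, $\Lambda'(g(t))=-t$ for all $t>t_0$.

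(a) Since $\Lambda'(s)\to-\infty$ as $s\to\infty$, the limit $g(0+)$ is finite. The function $\Lambda'$ is negative below this limit and zero at it, so $g(0+)=t_*$. The functions $\int\log(s+t)\,\nu_\pi(\mathrm ds)$ and $\Lambda(g(t))+tg(t)-1$ both have derivative $g(t)$, and both equal $\log t+o(1)$ as $t\to\infty$. So they agree. Let $t\downarrow0$.

(b) By concavity, $\psi'>0$ on $(0,t_*]$, so $t^2\Lambda''=t\psi'-\psi>0$ there. Hence $-\Lambda'$ has a real analytic inverse on a neighborhood of $[0,\infty)$, which agrees with $g$ for large $t$. If $t_0\ge0$, this continues $g$ analytically across $t_0$ with real values on the real axis. By Stieltjes inversion, $\nu_\pi$ then has no mass near $-t_0$, contradicting the definition of $t_0$.
\end{proof}

\begin{lemma}\label{lem:CS}
Let $h>0$.

(a) If $\supp\nu_\pi\subset[0,\infty)$, then $\Sigma(\pi)\le2(\Lambda(t_*)-\Lambda(h))$.

(b) If $\psi(t_1)>0$ for some $t_1\ge h$, then $\Sigma(\pi)<0$ unless
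\begin{equation}\label{eq:exception}
(\alpha-q)h^2=(1-q)^2,\qquad\rho=(\alpha-q)h,\qquad\lambda=\frac h2+\frac{1-q}h .
\end{equation}
\end{lemma}
\begin{proof}
Put $\bk=(\lambda-h,\ \vartheta,\ \sqrt{1-h^2/2})$ and $Y=(\rho+qh)^2/d^2$. By \eqref{eq:b}, $\langle\bk,\bb\rangle=\rho+qh$. Since $\|\bb\|=d$, the Cauchy--Schwarz inequality gives $Y\le\|\bk\|^2$. Substituting Lemma~\ref{lem:logdet}(a) into \eqref{eq:Sigma} yields
\[
\Sigma(\pi)-2\big(\Lambda(t_*)-\Lambda(h)\big)=\alpha+\alpha\log\frac Y\alpha-\|\bk\|^2\le Y-\|\bk\|^2\le0 .
\]
This proves (a). Equality requires $Y=\alpha$ and $\bk=\kappa\bb/d$.

In (b), Lemma~\ref{lem:logdet}(b) shows that (a) applies. The point $t_*$ is the unique minimizer of $\Lambda$ on $(0,t_1]$. Hence $\Sigma(\pi)\le0$, and equality also requires $h=t_*$. In that case $0<h^2\Lambda''(h)\le1-h^2/2$, so the third coordinate of $\bk=\kappa\bb/d$ gives $d=\kappa h$. This is the first equation in \eqref{eq:exception}. The second follows from $Y=\alpha$, and the third from the first coordinate of $\bk=\bb/h$.
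\end{proof}

\subsection{Proof of Lemma \ref{lem:weighted}}
We may assume $h>0$. Put $\phi=\rho/(\kappa-q)$, so that $\lambda=3\phi/2$. By Cauchy--Schwarz and \eqref{eq:d},
\[
\kappa d\ge\sqrt{\kappa^2-q}\,|1-q|+qh .
\]
Hence $\rho^2\ge(1-q)^2(\kappa^2-q)$. The identity
\[
(1-q)^2(\kappa^2-q)-(1-\kappa q)(\kappa-q)^2=q(\kappa-1)\Big[\Big(q-\frac{\kappa+1}2\Big)^2+\frac34(\kappa-1)^2\Big]
\]
now shows that $\phi^2\ge1-\kappa q$. For $1<s<2$ we have $\kappa s\ge\kappa-q+qs$ and $s(3-s)>2$, so
\begin{equation}\label{eq:psi}
\psi(s\phi)=\frac{\kappa^2qs}{\kappa-q+qs}-1+\frac{s(3-s)}2\phi^2>\kappa q-1+\phi^2\ge0 .
\end{equation}

Next we show that $h<2\phi$. Otherwise $\kappa d\le\rho+qh\le(\kappa+q)h/2$, and \eqref{eq:d} gives
\[
\frac{(1+q)^2}4\le\frac{1+q^2}2\le\frac{d^2}{h^2}\le\frac{(1+q/\kappa)^2}4\le\frac{(1+q)^2}4 .
\]
The first inequality is strict unless $q=1$, and the last is strict unless $q=0$. This is a contradiction.

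By \eqref{eq:psi}, Lemma~\ref{lem:CS}(b) applies, and it remains to exclude \eqref{eq:exception}. Those equations imply $q\ne1$. Combined with $\lambda=3\rho/(2(\kappa-q))$, they give
\[
\frac3{\kappa-q}=\frac1{\kappa^2-q}+\frac2{1-q}.
\]
If $q>1$, the right side is smaller than the left. If $q<1$, the right side minus the left side equals
\[
\frac{(\kappa-1)\,[\kappa(2\kappa-1)+q(\kappa-2)]}{(\kappa-q)(\kappa^2-q)(1-q)} .
\]
The bracket is affine in $q$ and positive at $q=0$ and $q=1$, so this difference is positive. Hence \eqref{eq:exception} fails and $\Sigma(\pi)<0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:plain}}
Again assume $h>0$. By Lemma~\ref{lem:logdet}(a), $\psi$ has a zero, so $q>0$. With $\lambda=0$, the equations \eqref{eq:exception} would give $q=1+h^2/2$ and $\alpha=q+h^2/4\le5/2$. So if $\psi(\sqrt2)>0$, Lemma~\ref{lem:CS}(b) gives $\Sigma<0\le J$.

Now suppose $\psi(\sqrt2)\le0$. Put
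\[
\omega=\frac\rho{\sqrt2q},\qquad\omega_0=\frac\alpha2-1\ge2,\qquad\xi=\omega-\omega_0,\qquad
\widetilde\psi(t)=\psi(\sqrt2t)=\frac{\alpha t}{\omega+t}-1-t^2 .
\]
Since $\widetilde\psi(1)=-2\xi/(\omega+1)$, we have $\xi\ge0$ and $-\widetilde\psi(1)\le4\xi/\alpha$.

\emph{Upper bound on $\Sigma$.} The sign of $\widetilde\psi(t)$ is that of $k(t)-\omega$, where $k(t)=\alpha t/(1+t^2)-t$. The function $k$ decreases on $[1,\infty)$. It increases on $[0,3/4]$, where $k'\ge112\alpha/625-1>0$. So the largest zero $t_1$ of $\widetilde\psi$ lies in $[3/4,1]$, and
\begin{equation}\label{eq:omega}
\omega=k(t_1)\le\alpha/2-3/4 .
\end{equation}
The function $\Lambda$ decreases up to $t_*$, increases up to $\sqrt2t_1$, and decreases afterwards. Using Lemma~\ref{lem:CS}(a), $h\le\sqrt2$ and the convexity of $-\widetilde\psi$, we get
\begin{equation}\label{eq:Sigmaup}
\Sigma\le2\int_{t_1}^1\frac{-\widetilde\psi(t)}t\,\mathrm dt\le2\cdot\frac43\cdot\frac{1-t_1}2\cdot\frac{4\xi}\alpha\le\frac{4\xi}{3\alpha}.
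\end{equation}

\emph{Lower bound on $J$.} Let $T=h^2/(2q)\le1/q$. Since $\vartheta=2\rho/h^2$, we have $\Theta=2\omega^2/T$. If $T\ge1$, then
\[
1+T^2\le(1/q-1)^2+2T=\frac{d^2}{q^2}\le\frac{(\rho+qh)^2}{\alpha q^2}\le\frac{2(\omega+1)^2}\alpha .
\]
Thus $T^2\le\omega_0+2\xi+2\xi^2/\alpha\le\omega^2/\omega_0$. The bound $T^2\le\omega^2/\omega_0$ also holds if $T<1$. Therefore
\[
\Theta\ge2\omega\sqrt{\omega_0}\ge\Theta_1:=2\sqrt2\,\omega=\alpha'+B_\alpha+2\sqrt2\,\xi,\qquad B_\alpha=\sqrt2(\alpha-2)-\alpha+\tfrac12 .
\]
We have $B_\alpha>(\alpha-3/2)/(6\alpha)$ for $\alpha\ge6$. Indeed, $B_6=4\sqrt2-11/2>1/8$, and the left side has the larger derivative. In particular $J>0$, which settles the case $\xi=0$. For $\xi>0$, use $s-1-\log s\ge(s-1)^2/(2s)$ for $s\ge1$, together with \eqref{eq:omega}:
\[
J\ge\frac{(B_\alpha+2\sqrt2\,\xi)^2}{\Theta_1}\ge\frac{8\sqrt2B_\alpha\xi}{\sqrt2(\alpha-3/2)}>\frac{4\xi}{3\alpha}.
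\]
Comparison with \eqref{eq:Sigmaup} finishes the proof. \hfill$\square$

\section{Appendix D : Non-convex landscape}
We work on the events of Lemma~\ref{lem:gordon}, with sufficiently small error terms. Let $\kappa_-=\sqrt{1+\epsilon/2}$ and $\kappa_+=\sqrt{K/2}$.

\subsection{A neighborhood of the solution}
Suppose $d\le1/2$, so that $q\ge1/2$. Rotate $\bx$ so that $\bz^*\bx\ge0$, and put $\Delta=\bx-\bz$ and $T=[[\bz,\Delta]]$. Then
\[
\|\Delta\|^2\le(1-q)^2+\sqrt q\,h^2\le2d^2,\qquad d\le3\|\Delta\|,\qquad\|T\|_F^2\ge2\|\Delta\|^2 .
\]
By Lemma~\ref{lem:gordon}(b) and \eqref{eq:nuc},
\[
\re\Delta^*\nabla f(\bx)=\frac2m\big\langle\A(T+\Delta\Delta^*),\A(T+2\Delta\Delta^*)\big\rangle\ge c\|\Delta\|^2-C\|\Delta\|^3 .
\]
Also $\nabla F=(R-q)^{-3}\big(\nabla f+6f\bx/(R-q)\big)$, where $f\le Cd^2$, and $c\le R-q\le C$ for small $d$. So there is a constant $\delta_0>0$ such that
\begin{equation}\label{eq:local}
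\|\nabla f(\bx)\|\ge cd\quad\text{and}\quad\|\nabla F(\bx)\|\ge cd\qquad\text{whenever }d\le\delta_0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:weighted}}
Lemma~\ref{lem:gordon}(a) gives $R>1$. Let $\mathcal K$ be the compact set of tuples $(\kappa,q,h,\rho,\lambda)$ with $\kappa\in[\kappa_-,\kappa_+]$, $q\ge0$, $h\in[0,\sqrt2]$, $|\lambda|\le L$, $d\ge\delta_0$ and
\begin{equation}\label{eq:K}
q\le\kappa,\qquad\rho\ge\kappa d-qh,\qquad2(\kappa-q)\lambda=3\rho .
\end{equation}
On $\mathcal K$ we have $\rho\ge(\kappa-\sqrt\kappa)\delta_0>0$, and hence $q<\kappa$. By Lemma~\ref{lem:weighted}, Proposition~\ref{prop:exclude}(a) applies at every point of $\mathcal K$. A finite subcover gives $\eta>0$ such that, w.h.p., $\|\bp\|>\eta$ for every pair whose profile is within $\eta$ of $\mathcal K$. By compactness there is also $\eta'>0$ such that relaxing each relation in \eqref{eq:K} by $\eta'$ produces only tuples within $\eta$ of $\mathcal K$.

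Apply Lemma~\ref{lem:gordon} with an error much smaller than $\eta'$ and $(\kappa_--\sqrt{\kappa_-})\delta_0$. Every pair with $q<R$ and $d\ge\delta_0$ then has $\rho\ge c$ and $|\lambda|\le L$, and satisfies the first two relations of \eqref{eq:K} up to $\eta'$. Consequently
\[
\|\bp\|>\eta\qquad\text{or}\qquad|3\rho-2(R-q)\lambda|\ge\eta'/2 .
\]
Since $\bp\perp\bu$ and $R-q\le C$, formula \eqref{eq:grad} gives $\|\nabla F(\bx)\|\ge c\|\bx\|$. Both $d$ and $\|\bx\|$ are bounded on the domain. Together with \eqref{eq:local}, this proves statement~1.

At the origin, $\br=-\by$ and $\rho=R$, so
\[
\nabla^2F(0)=\frac4{\alpha R^2}\Big(S+\frac32I\Big).
\]
By \eqref{eq:S}, $-S$ has the law of $(R-\bz^*W\bz)\bz\bz^*+W$, where $W$ is distributed as $A_1/\sqrt N$ and is independent of $R$. Let $\kappa_1=(1+\kappa_-)/2>1$. W.h.p.\ $R-\bz^*W\bz\ge\kappa_1$.

The spiked Wigner theorem \cite{Peche} states that, for fixed $\theta>1/\sqrt2$, the largest eigenvalue of $\theta\bz\bz^*+W$ tends in probability to $\theta+1/(2\theta)$. For $\theta=\kappa_1$ this limit exceeds $3/2$. The eigenvalue is $N^{-1/2}$-Lipschitz in the Gaussian coordinates, so $\lambda_{\min}(\nabla^2F(0))\le-c$ w.h.p. Statement~2 follows because the third derivative of $F$ is bounded near $0$. \hfill$\square$

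\subsection{Proof of Theorem \ref{thm:plain}}
The region $d\le\delta_0$ is covered by \eqref{eq:local}. At the origin, the second derivative of $f$ in the direction $\bz$ is $-4\|\by\|^2/m$. Hence $\lambda_{\min}(\nabla^2f)\le-c$ for $q\le q_-$, where $q_->0$ is a constant.

Since $\kappa\ge\sqrt6>1+\sqrt2$, Lemma~\ref{lem:gordon}(a) gives $\|\A(\bx\bx^*)\|\ge q\sqrt N$. For $q\ge L+1$ it follows that
\[
\re\bx^*\nabla f(\bx)=\frac4m\langle\br,\A(\bx\bx^*)\rangle\ge\frac4\alpha q(q-L),
\]
and so $\|\nabla f(\bx)\|\ge c$.

It remains to treat $q_-\le q\le L+1$ and $d\ge\delta_0$. Let $\mathcal K'$ be the compact set of tuples that satisfy these bounds together with
\[
\kappa\in[\sqrt6,\kappa_+],\qquad h\in[0,\sqrt2],\qquad\kappa d-qh\le\rho\le L(L+2),\qquad\lambda=0 .
\]
On this set $\rho\ge(\kappa-\sqrt2)\delta_0>0$. By Lemma~\ref{lem:plain}, Proposition~\ref{prop:exclude}(b) applies at every point of $\mathcal K'$. The same covering argument, with Lemma~\ref{lem:gordon}, gives $\eta>0$ such that w.h.p.\ every pair in the remaining region has $\rho\ge c$ and satisfies
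\[
|\lambda|>\eta,\qquad\text{or}\qquad\|\bp\|>\eta,\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(\bx))<-\eta .
\]
In the first two cases $\|\nabla f(\bx)\|\ge c$ by \eqref{eq:grad}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:gd}}
When $q$ is close to $R$, we have $d\ge q-1\ge c$, and hence $f\ge c$ by Lemma~\ref{lem:gordon}(c). So $R-q\ge c_B$ on $\{F<B\}$, for a constant $c_B>0$. On the ball $\{R-q\ge c_B/2\}$, the gradient and Hessian of $F$ are bounded by a constant. For a small constant $s$, the gradient map therefore sends $\{F<B\}$ into itself, is a local diffeomorphism there, and satisfies
\[
F(\bx_{k+1})\le F(\bx_k)-\frac s2\|\nabla F(\bx_k)\|^2 .
\]
Thus the gradients and the steps tend to zero. By statement~1 of Theorem~\ref{thm:weighted}, either $\bx_k\to0$ or $d(\bx_k,\bz)\to0$.

We exclude the first case as in \cite{Lee}. By statement~2, the derivative of the gradient map at $0$ has an eigenvalue larger than $1$. By the center-stable manifold theorem, every orbit converging to $0$ eventually lies in a fixed submanifold of positive codimension. Preimages of null sets under a local diffeomorphism are null, so such orbits start in a null set.

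In the second case, $cd^2\le F\le Cd^2$ for small $d$, by Lemma~\ref{lem:gordon}(b) and \eqref{eq:nuc}. With \eqref{eq:local} this gives $\|\nabla F\|^2\ge cF$, and the descent inequality gives linear convergence. \hfill$\square$

\end{document}
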